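# Why is approximation by separated Gaussian networks a linear process?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the networks $\sum_{k=1}^N a_k\exp(-|x-x_k|^2)$ on $\mathbb R^s$ whose centers are at least $2/m$ apart. Suppose that they approximate $f$ in $L^p$ to within $O(m^{-\beta})$, and that the norm of $f$ outside $[-t,t]^s$ is $O(t^{-\beta})$. A theorem of Mhaskar asserts that weighted polynomials of degree $m^2$ then achieve the same rate, and so do networks with prescribed centers and coefficients linear in $f$. We give a short, self-contained proof. The converse theorem is obtained from one Gaussian integral, Fourier inversion, and the Taylor series of the exponential function. The argument is the same for all $1\le p\le\infty$, and it removes the condition $\log N=O(m^2)$ originally imposed when $p\ne2$.

## 1 Introduction

Write $G(x)=\exp(-|x|^2)$ for $x\in\mathbb R^s$. A finite sum $g=\sum_{k=1}^N a_kG(\cdot-x_k)$ with real coefficients is called a *Gaussian network* with $N$ *neurons*. Its *minimal separation* is half the least distance between two of the *centers* $x_k$. When the centers may be adapted to the target function, approximation by such networks is nonlinear. Mhaskar [7] showed that this freedom cannot improve a polynomial rate of approximation, provided that the target decays correspondingly and the cost is measured by the reciprocal of the minimal separation. His main result is a converse theorem, which transfers the rate from networks to polynomials multiplied by $\exp(-|x|^2/2)$.

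The proof in [7] starts from an eigenvalue estimate of Narcowich and Ward [11]. It splits the network according to the location of the centers, with different arguments for $p=2$ and for general $p$. It then draws on norm estimates for Hermite functions, infinite-finite range inequalities, a direct theorem of weighted approximation, and a theorem on changing the weight. For $p\ne2$ it requires $\log N=O(m^2)$. This restriction also appears in the Bernstein inequality of [8] and in the converse theorem stated in [10]. A univariate Bernstein inequality in terms of $N$ alone is due to Erdélyi [2].

Our proof of the converse theorem needs none of these tools, and it does not split the network. Instead, we truncate the target function and smooth it with a kernel containing the factor $\exp(-|x|^2/2)$. Because of this factor, the result is nearly a weighted polynomial, whatever the target may be. The network is needed only to show that the smoothing changes the target very little.

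Several ingredients have a history. Isolating the largest coefficient of an exponential sum with a test function goes back to Ingham [5]. Bounding coefficients by diagonal dominance and then cutting off high frequencies is the strategy of Mhaskar, Narcowich, Prestin and Ward [9] on the sphere, and of J. P. Ward [13] for kernels of finite smoothness on $\mathbb R^s$. These two papers are the closest precedents for our Lemma 3.1. The idea of overcoming a loss $\exp(cm^2)$ by taking enough terms of a power series is already in [7]. Representations by modulated Gaussians are standard in time-frequency analysis [3], and the link between time-frequency concentration and Hermite expansions is well known in $L^2$ (see [1, 6]). For the direct theorem we use Poisson summation and truncate the lattice, as Hangelbroek and Ron [4] do. Our contribution is the way these ideas are combined, through the operator (3.9).

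Section 2 contains the statements, and Section 3 the entire proof of the converse theorem. The direct theorem is proved in Section 4, and the linear networks are constructed in Section 5. The appendix deals with a misprint in the decay condition of [7].

## 2 Main Results

Fix an integer $s\ge1$ and $1\le p\le\infty$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^s$ or $\mathbb C^s$, and $z\cdot w=\sum z_jw_j$, without conjugation. The norm of $L^p(D)$ is $\|\cdot\|_{p,D}$, and $D$ is omitted when it is $\mathbb R^s$. Target functions are real valued.

Let $\mathbb G_m$ be the set of networks, of any size, with $|x_j-x_k|\ge 2/m$ for $j\ne k$. Let $\mathbb G_{m,M}$ consist of those which also satisfy $|x_k|\le M$ for all $k$. Let $W\Pi_n$ be the space of functions $Q(x)\exp(-|x|^2/2)$, where $Q$ is a real polynomial of degree at most $n$ in each variable. The parameters need not be integers. Put

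$$
\operatorname{dist}(p;f,V)=\inf_{g\in V}\|f-g\|_p,\qquad \tau(f,t)=\|f\|_{p,\{|x|>t\}},
$$

$$
\Delta_m(f)=\operatorname{dist}(p;f,\mathbb G_m)+\tau(f,m)+e^{-m^2}\|f\|_p .
$$

The letter $c$ stands for a positive constant that may change at each occurrence. It depends only on $s$, and on the parameters $\beta,\beta_1,a$ where these are present. Since $m\ge1$ throughout, we absorb constant factors and powers of $m$ into $\exp(cm^2)$.

**Theorem 2.1** *There is a constant $A\ge1$, depending only on $s$, such that*

$$
\operatorname{dist}(p;f,W\Pi_{(Am)^2})\le c\,\Delta_m(f),\qquad f\in L^p(\mathbb R^s),\ m\ge1. \tag{2.1}
$$

*In particular, if $\beta,\beta_1>0$, $S\ge\|f\|_p$, and*

$$
\tau(f,m)\le Sm^{-\beta_1},\qquad \operatorname{dist}(p;f,\mathbb G_m)\le Sm^{-\beta},\qquad m\ge1, \tag{2.2}
$$

*then*

$$
\operatorname{dist}(p;f,W\Pi_n)\le cSn^{-\min(\beta,\beta_1)/2},\qquad n=1,2,\dots. \tag{2.3}
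$$

This contains Theorems 2.1 and 2.2 of [7], the latter without its hypothesis on the number of neurons. The decay condition is the one used in the abstract and the proofs of [7] (see the appendix). Replacing balls by cubes affects only the constants. For $p=2$, the left side of (2.3) is the error of the rectangular partial sum of the Hermite expansion of $f$.

The next statement includes the matching direct theorem. It recovers Theorem 2.3 of [7], and extends Corollary 2.1 of that paper to every $p$.

**Theorem 2.2** *Let $a,\beta>0$, $f\in L^p(\mathbb R^s)$, and $S\ge\|f\|_p$. Each of the following assertions implies the other two, with $cS$ in place of $S$.*

(a) $\tau(f,m)+\operatorname{dist}(p;f,\mathbb G_m)\le Sm^{-\beta}$ *for $m\ge1$.*

(b) $\operatorname{dist}(p;f,W\Pi_n)\le Sn^{-\beta/2}$ *for $n=1,2,\dots$.*

(c) $\operatorname{dist}(p;f,\mathbb G_{m,am})\le Sm^{-\beta}$ *for $m\ge1$.*

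Finally, the centers can be fixed in advance. For $M\ge1$, let
$$\Lambda_M=\{t\in(2/M)\mathbb Z^s:\ |t|\le M\}.$$
A network with these centers belongs to $\mathbb G_{M,M}$ and has at most $cM^{2s}$ neurons.

**Theorem 2.3** *There are bounded linear operators $L_M$, $M\ge1$, from $L^p(\mathbb R^s)$ into the span of $\{G(\cdot-t):t\in\Lambda_M\}$, and a constant $A'\ge1$ depending only on $s$, such that*

$$
\|f-L_{A'm}f\|_p\le c\,\Delta_m(f),\qquad m\ge1. \tag{2.4}
$$

*In particular, (2.2) implies $\|f-L_Mf\|_p\le cSM^{-\min(\beta,\beta_1)}$ for $M\ge1$.*

## 3 Proof of the converse theorem

### 3.1 Ideas behind the proof

Fix an even $C^\infty$ function $\phi:\mathbb R^s\to[0,1]$, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. The Schwartz function $\Phi(x)=(2\pi)^{-s}\int\phi(\xi)e^{i\xi\cdot x}d\xi$ satisfies $\Phi(0)>0$ and $|\Phi(x)|\le c(1+|x|)^{-s-1}$. With $w_\xi(x)=\exp(-|x|^2/2+i\xi\cdot x)$ and $R>0$, define

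$$
\sigma_Rf(x)=(2\pi)^{-s}\int\phi(\xi/R)\,(w_\xi*f)(x)\,d\xi. \tag{3.1}
$$

By Fubini's theorem, $\sigma_Rf=K_R*f$, where $K_R(x)=R^s\Phi(Rx)e^{-|x|^2/2}$. Clearly,

$$
\int_{|x|\ge t}|K_R(x)|\,dx\le \|\Phi\|_1\,e^{-t^2/2},\qquad t\ge0. \tag{3.2}
$$

The case $t=0$ gives $\|\sigma_Rf\|_p\le c\|f\|_p$.

We show first that $\sigma_R$ nearly reproduces every network in $\mathbb G_m$ when $R$ is a large multiple of $m$. Being bounded, it also nearly reproduces any function close to such a network, and we apply this to a truncation of $f$. Replacing an exponential in (3.1) by its Taylor polynomial then produces the required weighted polynomial.

### 3.2 A coefficient inequality

**Lemma 3.1** *Let $m\ge1$, $R>0$, and $g=\sum_k a_kG(\cdot-x_k)\in\mathbb G_m$. Then*

$$
\max_k|a_k|\le \exp(cm^2)\|g\|_p, \tag{3.3}
$$

$$
\|g-\sigma_Rg\|_\infty\le\exp(cm^2-R^2/48)\|g\|_p. \tag{3.4}
$$

**Proof.** For each $x$, the open unit balls centered at the points $m(x-x_k)$ are disjoint. Integrating $(1+|u|)^{-s-1}$ over these balls gives

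$$
\sum_k(1+m|x-x_k|)^{-s-1}\le c. \tag{3.5}
$$

Completing the square in the convolution integral gives

$$
(w_\xi*g)(x)=(2\pi/3)^{s/2}e^{-|\xi|^2/6}\sum_k a_k\,e^{-|x-x_k|^2/3}\,e^{2i\xi\cdot(x-x_k)/3}. \tag{3.6}
$$

Both assertions follow from this identity.

Number the centers so that $|a_1|=\max_k|a_k|$, and let $\lambda\ge1$. By Hölder's inequality, the left side of (3.6) has modulus at most $c\|g\|_p$. Take $x=x_1$ and $\xi=3\lambda m\eta/2$ with $|\eta|\le1$. The sum in (3.6) then has modulus at most $c\exp(\lambda^2m^2)\|g\|_p$. Integrating this sum against $\phi(\eta)\,d\eta$, we find

$$
\Big|\sum_k a_k\,e^{-|x_1-x_k|^2/3}\,\Phi\big(\lambda m(x_1-x_k)\big)\Big|\le c\exp(\lambda^2m^2)\|g\|_p. \tag{3.7}
$$

The first term is $a_1\Phi(0)$. For $k\ne1$ we have $m|x_1-x_k|\ge2$, so that
$$|\Phi(\lambda m(x_1-x_k))|\le c\lambda^{-s-1}(1+m|x_1-x_k|)^{-s-1}.$$
By (3.5), the terms with $k\neq1$ contribute at most $c\lambda^{-s-1}|a_1|$ in all. Fix $\lambda$, depending only on $s$, so that this is at most $\Phi(0)|a_1|/2$. Then (3.7) yields (3.3).

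Next, $e^{-u^2/3}\le cm^{s+1}(1+mu)^{-s-1}$ for $u\ge0$. Hence (3.3), (3.5) and (3.6) imply

$$
|(w_\xi*g)(x)|\le\exp(cm^2-|\xi|^2/6)\|g\|_p,\qquad x,\xi\in\mathbb R^s. \tag{3.8}
$$

Fourier inversion for the Schwartz function $t\mapsto e^{-|t|^2/2}g(x-t)$, at $t=0$, says that $g(x)=(2\pi)^{-s}\int(w_\xi*g)(x)\,d\xi$. Subtracting (3.1), we see that $|g(x)-\sigma_Rg(x)|$ is at most the integral of (3.8) over $|\xi|\ge R/2$. On that set $e^{-|\xi|^2/6}\le e^{-R^2/48}e^{-|\xi|^2/12}$, and (3.4) follows. □

### 3.3 Truncation and smoothing of the target function

Let $f_m$ be equal to $f$ for $|x|\le m$ and to $0$ elsewhere.

**Proposition 3.1** *There is a constant $B\ge1$, depending only on $s$, such that the linear operator*

$$
T_mf=\sigma_{Bm}(f_m) \tag{3.9}
$$

*satisfies $\|f-T_mf\|_p\le c\,\Delta_m(f)$ for all $f\in L^p(\mathbb R^s)$ and $m\ge1$.*

**Proof.** Let $g\in\mathbb G_m$ and $D=\{|x|\le3m\}$. Since $D$ has volume $cm^s$, (3.4) allows us to fix $B$ so that $\|g-\sigma_{Bm}g\|_{p,D}\le e^{-m^2}\|g\|_p$. Writing $f_m=(f_m-g)+g$, we obtain

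$$
\|f_m-T_mf\|_{p,D}\le c\|f_m-g\|_p+e^{-m^2}\|g\|_p.
$$

Outside $D$, the function $f_m$ vanishes, and $K_{Bm}*f_m$ involves only the values $K_{Bm}(u)$ with $|u|\ge2m$. By (3.2) and Young's inequality,

$$
\|f_m-T_mf\|_{p,\mathbb R^s\setminus D}\le ce^{-2m^2}\|f\|_p.
$$

Now use $\|f-f_m\|_p=\tau(f,m)$ and $\|g\|_p\le\|f\|_p+\|f-g\|_p$, and take the infimum over $g$. □

### 3.4 Proof of Theorem 2.1

For $z\in\mathbb C^s$, put $E_z(x)=\exp(-|x|^2/2+z\cdot x)$. Since $w_\xi(x-y)=w_\xi(-y)E_{y+i\xi}(x)$, the definition of $T_m$ reads

$$
T_mf=\int_{\mathbb C^s}E_z\,d\mu(z),\qquad d\mu(y+i\xi)=(2\pi)^{-s}\phi\Big(\frac{\xi}{Bm}\Big)w_\xi(-y)f_m(y)\,dy\,d\xi. \tag{3.10}
$$

The measure $\mu$ is supported in $|z|\le2Bm$. By Hölder's inequality, its total variation is at most $cm^s\|f\|_p$.

Let $P_z(x)=e^{-|x|^2/2}\sum_{0\le j\le n}(z\cdot x)^j/j!$. From $\sum_{j>n}u^j/j!\le2^{-n}e^{2u}$ for $u\ge0$, and $2|z||x|\le4|z|^2+|x|^2/4$, we get

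$$
|E_z(x)-P_z(x)|\le2^{-n}\exp(4|z|^2-|x|^2/4).
$$

The function $T_mf$ is real, because $\phi$ is even. Therefore $P=\operatorname{Re}\int P_z\,d\mu(z)$, which belongs to $W\Pi_n$, satisfies

$$
\|T_mf-P\|_p\le2^{-n}\exp(cm^2)\|f\|_p.
$$

For $n=(Am)^2$ with $A$ large enough, this is at most $e^{-m^2}\|f\|_p$. Together with Proposition 3.1, this proves (2.1).

To deduce (2.3), take $m=\sqrt n/A$ if $n\ge A^2$, and use the approximant $0$ otherwise. □

## 4 Proof of the direct theorem

The functions $E_z$ can also be approximated by networks. Since $|E_z|$ is a translate of $e^{-|x|^2/2}$ multiplied by $\exp(|\operatorname{Re}z|^2/2)$, we have

$$
\|E_z\|_q\le c\exp(|z|^2/2),\qquad1\le q\le\infty. \tag{4.1}
$$

**Lemma 4.1** *Let $M\ge1$, $h=2/M$, and $b_t(z)=(2/\pi)^{s/2}h^s\exp(-|t|^2+2z\cdot t-z\cdot z/2)$. Then*

$$
\Big\|E_z-\sum_{t\in\Lambda_M}b_t(z)G(\cdot-t)\Big\|_p\le c\exp(3|z|^2-M^2/4),\qquad z\in\mathbb C^s. \tag{4.2}
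$$

**Proof.** Put $v=(x+z)/2$. Completing the square and applying Poisson summation, we obtain

$$
\begin{aligned}
\sum_{t\in h\mathbb Z^s}b_t(z)G(x-t)&=E_z(x)\,(2/\pi)^{s/2}h^s\sum_{t\in h\mathbb Z^s}e^{-2(t-v)\cdot(t-v)}\\
&=E_z(x)\sum_{j\in\mathbb Z^s}\exp\big(-\pi^2M^2|j|^2/8+i\pi M\,j\cdot v\big).
\end{aligned}
$$

(The summation formula extends from real to complex $v$ because both of its sides are entire.) The term $j=0$ gives $E_z(x)$. Since

$$
\pi M|j|\,|\operatorname{Im}v|\le\pi M|j||z|/2\le\pi^2M^2|j|^2/16+|z|^2
$$

and $\pi^2/16>1/2$, the other terms of the last sum total at most $c\exp(|z|^2-M^2/4)$ in modulus. In view of (4.1), this proves (4.2) with $h\mathbb Z^s$ in place of $\Lambda_M$.

It remains to discard the centers with $|t|>M$. For these,
$$|b_t(z)|\le h^s\exp(3|z|^2-|t|^2/2)\le \exp(3|z|^2-M^2/4)\,h^se^{-|t|^2/4},$$
and $h^s\sum_{t\in h\mathbb Z^s}e^{-|t|^2/4}\le c$ because $h\le2$. □

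**Proposition 4.1** *There is a constant $C\ge1$, depending only on $s$, such that*
$$\operatorname{dist}(p;P,\mathbb G_{Cr,Cr})\le e^{-r^2}\|P\|_p,\qquad r\ge1,\ P\in W\Pi_{r^2}.$$

**Proof.** The orthonormal Hermite functions $\psi_k$, $k\in\mathbb Z_+^s$, have the generating function [12, §5.5]

$$
e^{-z\cdot z/4}E_z(x)=\pi^{s/4}\sum_k\psi_k(x)\prod_{j=1}^s\frac{z_j^{k_j}}{\sqrt{2^{k_j}k_j!}},
$$

and those with all $k_j\le r^2$ span $W\Pi_{r^2}$. For these $k$ we have $\sqrt{2^{k_j}k_j!}\le(\sqrt2\,r)^{k_j}$. Cauchy's formula on the torus $|z_1|=\dots=|z_s|=\sqrt2\,r$ therefore gives $\psi_k=\int E_z\,d\nu_k(z)$, where $\nu_k$ is a measure on the torus of total variation at most $\exp(sr^2/2)$.

By (4.1), $\|\psi_k\|_q\le\exp(cr^2)$ for every $q$. By Hölder's inequality, the Hermite coefficients of $P$ are thus bounded by $\exp(cr^2)\|P\|_p$, and there are at most $(r^2+1)^s$ of them. Consequently $P=\int E_z\,d\nu(z)$ for a measure $\nu$ on the torus of total variation at most $\exp(cr^2)\|P\|_p$.

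By (4.2), the network with coefficients $\operatorname{Re}\int b_t\,d\nu$, $t\in\Lambda_M$, is within $\exp(cr^2-M^2/4)\|P\|_p$ of $P$. Take $M=Cr$ with $C$ large enough. □

**Proof of Theorem 2.2.** Since $S\ge\|f\|_p$, it suffices to prove each conclusion for large $m$ or $n$. Theorem 2.1 shows that (a) implies (b).

Assume (b). Put $r=\min(1,a)m/C$, and choose $P\in W\Pi_{r^2}$ with $\|f-P\|_p\le cSr^{-\beta}$. Then $\|P\|_p\le cS$ and $\mathbb G_{Cr,Cr}\subseteq\mathbb G_{m,am}$, so Proposition 4.1 gives (c).

Assume (c). Only the bound on $\tau$ in (a) requires proof. Choose $g\in\mathbb G_{m,am}$ with $\|f-g\|_p\le2Sm^{-\beta}$, so that $\|g\|_p\le 3S$. Comparing volumes shows that $g$ has at most $cm^{2s}$ neurons. By (3.3), for $b>0$,

$$
\tau(g,(a+b)m)\le\tau(G,bm)\sum_k|a_k|\le S\exp(cm^2-b^2m^2/2).
$$

For a sufficiently large fixed $b$, it follows that $\tau(f,(a+b)m)\le 2Sm^{-\beta}+Se^{-m^2}$ for all $m\ge1$. This gives (a). □

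## 5 A linear construction of Gaussian networks

We repeat the argument of Section 3.4, with Lemma 4.1 in place of the Taylor expansion.

**Proof of Theorem 2.3.** Let $M=A'm$ with $m\ge1$, let $\mu$ be the measure in (3.10), and set

$$
L_Mf=\sum_{t\in\Lambda_M}\ell_t(f)\,G(\cdot-t),\qquad \ell_t(f)=\operatorname{Re}\int b_t(z)\,d\mu(z).
$$

Each $\ell_t$ is a bounded linear functional of $f$. By (4.2) and the bounds on the support and total variation of $\mu$,

$$
\|T_mf-L_Mf\|_p\le\exp(cm^2-M^2/4)\|f\|_p\le e^{-m^2}\|f\|_p
$$

if $A'$ is large enough. Proposition 3.1 now gives (2.4). For $1\le M<A'$, set $L_M=0$. The last assertion of the theorem follows from (2.4) and $S\ge\|f\|_p$. □

The coefficients are samples of a single convolution. Indeed, substituting (3.10) gives $\ell_t(f)=(\Theta*f_m)(t)$, where

$$
\Theta(u)=\frac{(2/\pi)^{s/2}}{(\pi M)^s}\,e^{-|u|^2}\int\phi\Big(\frac{\xi}{Bm}\Big)e^{|\xi|^2/2}\cos(2\xi\cdot u)\,d\xi .
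$$

In particular, the construction does not depend on $p$, $\beta$ or $\beta_1$.

## A Appendix

Formulas (2.4), (2.7) and (2.10) of [7] display the cube $[-cm^2,cm^2]^s$ in the decay condition. The abstract of that paper states the condition with $[-t,t]^s$, and its proof applies it with $[-m/2,m/2]^s$. Both agree with our (2.2).

Taken literally, the displayed condition says only that $\tau(f,t)=O(t^{-\beta_1/2})$. Under this hypothesis, our Theorem 2.1 gives

$$
\operatorname{dist}(p;f,W\Pi_n)=O\big(n^{-\min(\beta,\beta_1/2)/2}\big).
$$

The following example shows that $\beta_1/2$ cannot be replaced here by a larger number, so the square on $m$ must be a misprint.

Let $\gamma=\beta_1/2$, let $e_1$ be a unit vector, and put

$$
f=\sum_{j\ge1}2^{-j\gamma}G(\cdot-2^je_1).
$$

The partial sums belong to $\mathbb G_1$ and converge in $L^p$. Hence $\operatorname{dist}(p;f,\mathbb G_m)=0$ for all $m\ge1$. For $t\ge1$, the terms with $2^j>t/2$ contribute $O(t^{-\gamma})$ to $\tau(f,t)$, and the others contribute $O(\tau(G,t/2))$. Thus the literal hypotheses hold, for every $\beta$.

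On the other hand, all the terms are positive, and the one with $2t\le2^j<4t$ shows that $\tau(f,t)\ge ct^{-\gamma}$. Since (b) implies (a) in Theorem 2.2, the estimate $\operatorname{dist}(p;f,W\Pi_n)=O(n^{-\alpha/2})$ fails for every $\alpha>\beta_1/2$.
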